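\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Simpler Convergence Proof for the\\ Improved Empirical Fisher Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The improved empirical Fisher (iEF) method of Wu, Yu, Zhang and Woodland approximates Natural Gradient Descent (NGD) using per-sample gradients. Its main convergence theorem states that, for softmax classifiers trained in continuous time, every target probability approaches one at the rate $2/(t+C_0+1)$. The existing proof integrates a non-linear differential inequality by separation of variables, and then relaxes the resulting transcendental bound. This paper replaces that calculation with one line of inequalities: for a sample with target probability $p$ and loss $l$, the quantity $2/(1-p)-l$ grows at least at unit speed. The theorem follows under the original assumptions, with a strictly better offset. A weighted version of the same line also gives the optimal leading constant, which is $(C-1)/C$ for $C$ classes.
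\end{abstract}

\section{Introduction}
Natural Gradient Descent (NGD) \cite{amari} multiplies the gradient by the inverse of the Fisher matrix. In deep learning this matrix is often replaced with the cheaper empirical Fisher (EF), although the two can behave very differently \cite{kunstner}. Wu, Yu, Zhang and Woodland \cite{ief} introduced the improved EF (iEF) method, which re-weights each training sample according to its gradient at the logits.

The main theoretical guarantee for iEF is Theorem~5.3 of \cite{ief}, which covers the classification setup studied in that paper. It gives an explicit sub-linear rate for every training sample, from any initialisation, provided that the per-sample gradients stay linearly independent. Its proof is elementary. However, it passes through the exact integral of a non-linear differential inequality, which is not explicit in the target probability and has to be weakened afterwards. It is natural to ask whether this detour is needed.

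\textbf{Our Contributions:} It is shown that the detour can be removed. The steps of the existing proof are first reviewed, and a potential function is identified which leads directly to an explicit bound (see Sec.~\ref{sec:potential}). This gives a shorter proof of the theorem at full strength, with a better offset. The optimal leading constant is obtained as a by-product (see Sec.~\ref{sec:convergence}). The complete proof of the main theorem is Appendix~\ref{app:main}. It starts from the definition of the iEF flow and assumes no lemma from \cite{ief} or elsewhere.

\section{Related Work}
\textbf{Convergence of NGD and iEF:}
Zhang, Martens and Grosse \cite{zhang} proved fast convergence of NGD when the Jacobian of the model outputs is stable and has full row rank. Cayci \cite{cayci} analysed Gauss-Newton flows for strongly convex objectives. The closest work is Appendix~C of \cite{ief}, which contains the only earlier proof of the iEF theorem known to us. Two observations in the present proof are due to \cite{ief}: the Gram matrix cancels in the loss dynamics, and the target coordinate alone gives a sufficient lower bound on the logits gradient. Both are re-derived here. The contribution is the argument that follows them.

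\textbf{Potential Functions in Optimisation:}
Proving a rate by exhibiting a monotone quantity is a standard technique, surveyed by Bansal and Gupta \cite{bansal}. Tracking the reciprocal of the error is the classical route to an $O(1/t)$ rate \cite{nesterov}, and such rates were obtained for softmax policy gradients by Mei \textit{et al.} \cite{mei}. Bounds which add a term for the initial phase to a reciprocal term also appear under $(L_0,L_1)$-smoothness, \textit{e.g.} in Theorem~3.2 of Vankov \textit{et al.} \cite{vankov}. No novelty is claimed for these general ideas.

\section{Preliminaries}
\label{sec:setup}
\paragraph{Softmax Classification:}
Let $(\bm x_n,y_n)_{n=1}^N$ be training samples with labels in $\{1,\dots,C\}$, where $C\geq2$. A model with parameters $\bm\theta\in\mathbb R^P$ assigns logits $\bm z_n=f_{\bm\theta}(\bm x_n)\in\mathbb R^C$ to the $n$-th sample. The class probabilities, the target probability and the cross-entropy loss are
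\begin{equation}
p_n(c)=\frac{e^{z_{n,c}}}{\sum_{c'}e^{z_{n,c'}}},\qquad
\hat p_n=p_n(y_n),\qquad
l_n=-\log\hat p_n=\log\sum\nolimits_c e^{z_{n,c}}-z_{n,y_n}.
\label{eqn:loss}
\end{equation}
When one sample is fixed, we abbreviate $p=\hat p_n$, $q=1-\hat p_n$ and $l=l_n$, and call $q$ the \textit{residual}. Since the logits are finite, $0<p,q<1$ and $l>0$. A dot denotes a time derivative.

\paragraph{The iEF Direction:}
Let $\bm l=[l_1,\dots,l_N]^\top$, let $\mathbf J=\nabla_{\bm\theta}\bm l\in\mathbb R^{N\times P}$ be its Jacobian, and let $\bm s\in\mathbb R^N$ have entries $s_n=\|\nabla_{\bm z_n}l_n\|_2^2$. Without damping, the iEF method moves the parameters along $-\mathbf J^\top(\mathbf J\mathbf J^\top)^{-1}\bm s$.

\section{A Potential Function for Improved Empirical Fisher}
\label{sec:potential}
Both the existing proof and the new one start from the fact that $-\dot l\geq q^2$ along the iEF flow. This section compares what is done next.

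\subsection{The Existing Argument}
In \cite{ief}, the variables are separated to give $\mathrm dp/[p(1-p)^2]\geq\mathrm dt$. The left side is integrated exactly, which amounts to a three-term partial fraction expansion, and yields
\begin{equation}
\frac1{1-p(t)}+\log\frac{p(t)}{1-p(t)}\geq t+C_0,
\label{eqn:implicit}
\end{equation}
where $C_0$ is the initial value of the left side. To isolate $p(t)$, the logarithm is then bounded by its argument, and the two fractions are recombined.

\subsection{The Direct Argument}
The reciprocal residual $1/q$ grows at speed at least $p$, so it can only be slow while $p$ is small. But then $q$ is close to one, and the loss falls at speed at least $q^2$. The two kinds of progress complement each other, because $2p+q^2=1+p^2\geq1$. Hence the potential
\begin{equation}
V=\frac2q-l
\end{equation}
satisfies $\dot V\geq1$. Since $l>0$, this gives $2/q(t)>t+V(0)$, which is already an explicit rate.

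There are no variables to separate, no rational function to integrate and no implicit bound to invert. The inequality $\log x<x-1$ (for $x>1$) is used once, only to check that $V(0)$ exceeds the published offset $C_0+1$. Note that $V$ is not the left side of Eqn.~\eqref{eqn:implicit} in different notation: the two differ by the non-constant function $1/q+\log q$.

\section{Convergence Analysis}
\label{sec:convergence}
The results are stated in this section and proved in Appendix~\ref{app:proofs}. The hypotheses are Assumptions~5.1 and~5.2 of \cite{ief}.

\begin{assumption}
\label{ass:flow}
For $t>0$, the parameters follow the iEF flow on the whole training set,
\begin{equation}
\dot{\bm\theta}=-\mathbf J^\top(\mathbf J\mathbf J^\top)^{-1}\bm s.
\label{eqn:flow}
\end{equation}
\end{assumption}

\begin{assumption}
\label{ass:rank}
The Gram matrix $\mathbf J\mathbf J^\top$ is invertible at every time $t>0$.
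\end{assumption}

As is implicit in Eqn.~\eqref{eqn:flow}, the trajectory is continuous for $t\geq0$ and differentiable for $t>0$, and the logits are continuous in $\bm\theta$ and differentiable at $\bm\theta(t)$ for $t>0$.

\paragraph{Sub-linear Convergence for Cross-Entropy}
The main theorem concerns the setup of Sec.~\ref{sec:setup}. Its first assertion is Theorem~5.3 of \cite{ief}, and its second is the improvement supplied by the new proof.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:flow} and~\ref{ass:rank}, fix any $n\in\{1,\dots,N\}$ and let
$C_0=\frac{1}{1-\hat p_n(0)}+\log\frac{\hat p_n(0)}{1-\hat p_n(0)}$. Then
\begin{equation}
\hat p_n(t)>1-\frac{2}{t+C_0+1}\qquad\text{for all } t>\max\{-1-C_0,0\}.
\end{equation}
Moreover, in both the bound and the range of $t$, the offset $C_0+1$ can be replaced with the strictly larger number $V_0=\frac{2}{1-\hat p_n(0)}-l_n(0)$.
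\end{theorem}

\paragraph{Optimal Leading Constant}
The constant $2$ can be lowered by changing the relative weight of the two terms in the potential, and by keeping the non-target coordinates of the gradient.

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, let $\kappa=C/(C-1)$. For every $n$ and every $t>0$,
\begin{equation}
\frac1{1-\hat p_n(t)}>\frac1{1-\hat p_n(0)}+\kappa t-\sqrt{\kappa t\,l_n(0)}.
\label{eqn:sharp}
\end{equation}
In particular, $\limsup_{t\to\infty}t\,[1-\hat p_n(t)]\leq(C-1)/C$. For all $C\geq2$ and $P\geq N$, there is a model and a training set satisfying both assumptions for which $t\,[1-\hat p_n(t)]\to(C-1)/C$ for every $n$.
\end{theorem}

\paragraph{Linear Convergence for Strongly Convex Losses}
The companion result, Theorem~5.4 of \cite{ief}, is included for completeness. Here the cross-entropy is replaced with $l_n=\mathcal F_n(\bm z_n)$, and $\mathbf J$ and $\bm s$ are defined from these losses.

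\begin{theorem}
\label{thm:linear}
Let each $\mathcal F_n:\mathbb R^C\to\mathbb R$ be differentiable and $m$-strongly convex ($m>0$), with minimum value $l_n^\star$. Under Assumptions~\ref{ass:flow} and~\ref{ass:rank}, for every $n$ and every $t\geq0$,
\begin{equation}
l_n(t)-l_n^\star\leq e^{-2mt}\,[l_n(0)-l_n^\star].
\end{equation}
\end{theorem}

\textbf{Remark:} The proof of Theorem~\ref{thm:linear} is the standard argument going back to Polyak \cite{polyak}, as it is in \cite{ief}. The simplification claimed in this paper concerns Theorem~\ref{thm:main}.

\section{Conclusions and Future Work}
The sub-linear convergence theorem for iEF follows from the unit-speed growth of $2/(1-p)-l$. This removes the exact integration from the existing proof and improves its stated bound. It would be interesting to know whether a similar potential exists for damped iEF, where the Gram matrix no longer cancels and the per-sample losses interact.

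\appendix
\section{Proofs for the Convergence Analysis}
\label{app:proofs}

\subsection{Sub-linear Convergence for Cross-Entropy}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=\hat p_n$, $q=1-p$ and $l=l_n$. The chain rule and Eqn.~\eqref{eqn:flow} give $\dot{\bm l}=\mathbf J\dot{\bm\theta}=-\bm s$. By Eqn.~\eqref{eqn:loss}, $\partial l/\partial z_{n,y_n}=-q$, so $-\dot l=s_n\geq q^2$. Since $q=1-e^{-l}$, we have $\dot q=p\,\dot l$, and therefore, for $t>0$,
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\,\frac2q
\;=\;2p\,\frac{-\dot l}{q^2}
\;\geq\;2p
\;\geq\;(1+q)\,p
\;=\;1-q^2
\;\geq\;1+\dot l.
\label{eqn:chain}
\end{equation}
Thus $2/q-l-t$ is non-decreasing on $[0,\infty)$, with initial value $V_0$. As $l(t)>0$,
\begin{equation}
\frac2{q(t)}>t+V_0>t+C_0+1,
\end{equation}
where the second inequality holds because $V_0-C_0-1=x-1-\log x>0$ for $x=1/q(0)>1$. Taking reciprocals, whenever the relevant lower bound is positive, gives both assertions.
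\end{proof}

\subsection{Optimal Leading Constant}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Keep the notation above. For $c\neq y_n$ we have $\partial l/\partial z_{n,c}=p_n(c)$, and these $C-1$ numbers sum to $q$. By the Cauchy--Schwarz inequality,
\begin{equation}
-\dot l=s_n=q^2+\sum\nolimits_{c\neq y_n}p_n(c)^2\geq\kappa q^2,
\label{eqn:kappa}
\end{equation}
with equality when the non-target logits are all equal. For any fixed $\varepsilon>0$ we have $q\leq\varepsilon+q^2/(4\varepsilon)$, so the analogue of Eqn.~\eqref{eqn:chain} is
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\,\frac1q
=p\,\frac{-\dot l}{q^2}
\geq\kappa(1-q)
\geq\kappa(1-\varepsilon)-\frac{\kappa q^2}{4\varepsilon}
\geq\kappa(1-\varepsilon)+\frac{\dot l}{4\varepsilon}.
\end{equation}
Comparing times $0$ and $t$, and using $l(t)>0$,
\begin{equation}
\frac1{q(t)}>\frac1{q(0)}+\kappa t-\varepsilon\kappa t-\frac{l(0)}{4\varepsilon}.
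\end{equation}
This holds for all $\varepsilon,t>0$. Choosing $\varepsilon=\frac12\sqrt{l(0)/(\kappa t)}$ proves Eqn.~\eqref{eqn:sharp}. Dividing by $t$ and letting $t\to\infty$ gives $\limsup t\,q(t)\leq1/\kappa$.

For the last assertion, take $N$ distinct inputs and the model $\bm z_n=\theta_n\bm e_{y_n}$, where $\bm e_c$ is the $c$-th unit vector of $\mathbb R^C$. The residuals are $q_n=(C-1)/(e^{\theta_n}+C-1)$, and $\mathbf J=-[\operatorname{diag}(q_1,\dots,q_N)\;\;\mathbf 0]$ has full row rank everywhere. Equality holds in Eqn.~\eqref{eqn:kappa}, so Eqn.~\eqref{eqn:flow} reads $\dot\theta_n=\kappa q_n$ for $n\leq N$, with the other parameters constant. This vector field is smooth and bounded, so the flow exists for all time. Along it, $\frac{\mathrm d}{\mathrm dt}(1/q_n)=\kappa\hat p_n\leq\kappa$, and hence $1/q_n(t)\leq1/q_n(0)+\kappa t$. Together with Eqn.~\eqref{eqn:sharp}, this gives $t\,q_n(t)\to1/\kappa$.
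\end{proof}

\subsection{Linear Convergence for Strongly Convex Losses}
\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Again $\dot{\bm l}=\mathbf J\dot{\bm\theta}=-\bm s$. For every $\bm h\in\mathbb R^C$, strong convexity and completion of the square give
\begin{equation}
\mathcal F_n(\bm z_n+\bm h)\geq l_n+\bm h^\top\nabla_{\bm z_n}l_n+\frac m2\|\bm h\|_2^2\geq l_n-\frac{s_n}{2m}.
\end{equation}
Minimising over $\bm h$ shows that $-\dot l_n=s_n\geq2m(l_n-l_n^\star)$. Hence $e^{2mt}(l_n-l_n^\star)$ is non-increasing.
\end{proof}

\section{Limitations}
\paragraph{Extent of the Improvement}
The proof in \cite{ief} is already short, and the saving is confined to the steps after $-\dot l\geq q^2$. The better constants improve on the theorem as stated there. They could also be extracted from the implicit bound in Eqn.~\eqref{eqn:implicit} with further work, after inserting the factor $\kappa$ from Eqn.~\eqref{eqn:kappa}.

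\paragraph{Scope of the Assumptions}
As in \cite{ief}, the existence of the flow and the invertibility of the Gram matrix along it are hypotheses. Nothing is proved here about finite step sizes, mini-batches or damping.

\end{document}
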